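\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\W}{\mathcal{X}_{wE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\wMin}{wMin}

\begin{document}

\title{\Large\bf THE GENERIC RATE OF CONVERGENCE OF APPROXIMATE EFFICIENT SETS IN NON-CONVEX MULTI-OBJECTIVE OPTIMIZATION WITH BOX CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Global methods for non-convex multi-objective problems, piecewise convexification among them, return a set whose objective values are accurate to a tolerance $\varepsilon$. This paper determines how far such a set can be from the globally efficient set. For an open and dense set of smooth problems with $m$ variables and $p\ge2$ objectives on a box, the Hausdorff distance is $O(\varepsilon^{1/3})$ if $3\le p\le 2m-3$, and $O(\varepsilon^{1/2})$ otherwise. For every $m$ and $p$, the exponent is attained on an open set of problems. The main step is to show that the global weakly efficient set is generically a locally Lipschitz function of the objectives, in all dimensions. As a consequence, the solution sets of the piecewise convexification method generically converge to the whole efficient set at an explicit rate. We also settle a question of Zhu, Tang and Yang: the efficient set of the piecewise convexification problem can be empty, but generically it is not.

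\section{Introduction}

A decision maker who solves a multi-objective optimization problem (MOP) has to implement a decision, so it is the efficient set in the decision space that is finally needed. The guarantees of global methods for non-convex MOPs, such as the branch and bound methods in \cite{EKMS,NE}, are mainly expressed by a tolerance $\varepsilon$ on objective values. Zhu, Tang and Yang \cite{ZTY} studied the solution sets obtained by applying the $\alpha$BB relaxation \cite{AMF} on each box of a subdivision, and they bounded these sets by sets of $\varepsilon$-efficient solutions. Such inclusions do not tell whether every efficient solution is approached, or how fast. The difficulty is global. An $\varepsilon$-efficient point may lie on a locally efficient branch that is narrowly dominated by a distant one, and the efficient set may have singularities that no perturbation removes.

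Several related results are known. Yu \cite{Yu} proved that the weakly efficient set depends continuously on the data at Baire-generic continuous problems, without a rate. Error bounds for merit functions are derived under additional hypotheses, or characterized, in \cite{Han,LNY,TFY}, and H\"older estimates for polynomial problems are studied in \cite{JLP}. In the programme initiated by Smale \cite{Smale}, de Melo \cite{deMelo} treated topological stability, and Wan \cite{Wan} showed that the \emph{local} Pareto optima of generic problems form a stratified set which persists under perturbation. Within that framework, Lovison \cite{Lov} proved quadratic convergence of a simplicial approximation built on derivative conditions. To our knowledge, the generic rate at which accuracy in the objectives controls the distance to the \emph{global} efficient set has not been determined.

The main work of this paper is to determine this rate for every number $m$ of variables and every number $p\ge 2$ of objectives. It is $\varepsilon^{\gamma}$, where
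\begin{equation}\label{gamma}
\gamma=\gamma(m,p)=\begin{cases}1/3,& 3\le p\le 2m-3,\\ 1/2,&\text{otherwise.}\end{cases}
\end{equation}
Thus the quadratic growth familiar from generic scalar problems survives a second objective, but it can fail robustly with a third. After that the exponent never becomes worse, although more degenerate singularities become unavoidable as $m$ and $p$ grow. The estimate is two-sided and does not depend on the algorithm. Its proof shows that the efficient set moves in a Lipschitz manner under smooth perturbations, and then uses a quadratic term of $\alpha$BB type as the perturbation.

Section 2 collects definitions and tools. Section 3 proves the stability theorem and the upper bounds. Section 4 applies them to piecewise convexification. Section 5 contains the examples that give the lower bounds and answer the question of \cite{ZTY}.

\section{Preliminaries}

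Let $[p]=\{1,\dots,p\}$ and $e=(1,\dots,1)$, and let $e_j$ be the unit vectors. We write $\prec$ and $\leqq$ for the strict and the weak componentwise order, and $z\preceq z'$ if $z\leqq z'$ and $z\ne z'$. The Euclidean Hausdorff distance is denoted by $d_H$. The constants $c,C>0$ may depend on the problem and may change from line to line.

\subsection{Basic Definitions and Properties}

Let $X=\prod_{i=1}^m[a_i,b_i]$ with $a\prec b$, and let $p\ge2$. For continuous $f$, consider
\[
(\mathrm{MOP})\qquad \min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. }x\in X .
\]
For $U\subseteq X$, let $\Min U$ (respectively $\wMin U$) consist of the $x\in U$ for which no $y\in U$ satisfies $f(y)\preceq f(x)$ (respectively $f(y)\prec f(x)$). The efficient and weakly efficient sets are $\cX_E(f)=\Min X$ and $\W(f)=\wMin X$. Put
\[
G_x(y)=\max_{j\in[p]}\,(f_j(y)-f_j(x)),\qquad \W^\varepsilon(f)=\{x\in X:\ G_x\ge-\varepsilon\text{ on }X\}.
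\]
The latter is the set of $\varepsilon$-weakly efficient solutions. The set $\W(f)=\W^0(f)$ is nonempty and compact, and $f\mapsto\W(f)$ has a closed graph for uniform convergence. If $U$ is compact and $x\in U$, then $f(y)\leqq f(x)$ for some $y\in\Min U$: minimize $\sum_jf_j$ over $\{y\in U:f(y)\leqq f(x)\}$.

\begin{definition}
A set $S\subseteq X$ is an \emph{$\varepsilon$-cover} if for each $x\in X$ there is $y\in S$ with $f(y)\leqq f(x)+\varepsilon e$. It is an \emph{$\varepsilon$-representation} if, in addition, $S\subseteq\W^\varepsilon(f)$.
\end{definition}

The next lemma follows the idea of smooth variational principles \cite{BP}.

\begin{lemma}\label{squeeze}
Let $q:X\to\R$ be continuous.

(i) If $x\in\W^\varepsilon(f)$ and $y$ minimizes $G_x+q$ on $X$, then $y\in\W(f+qe)$ and $q(y)\le q(x)+\varepsilon$.

(ii) If $x'\in\W(f-qe)$ and $f(y)\leqq f(x')+\varepsilon e$, then $q(y)\le q(x')+\varepsilon$.
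\end{lemma}
\begin{proof}
(i) A point strictly dominating $y$ for $f+qe$ would give a smaller value of $G_x+q$. Moreover, $-\varepsilon+q(y)\le G_x(y)+q(y)\le q(x)$.
(ii) For some $j$ we have $f_j(y)-q(y)\ge f_j(x')-q(x')$.
\end{proof}

\subsection{The $\alpha$BB Method and Interval Division}

We recall the construction of \cite{ZTY} for $f$ of class $C^2$. After $t$ rounds of bisection along a longest edge, $X$ is divided into $2^t$ congruent boxes $Y^k=[a^k,b^k]$ of diameter $h_t$. Eventually the edge lengths differ by a factor of at most $2$, so $h_t\asymp2^{-t/m}$. On $Y^k$ define the convex functions
\[
f^k_j(x)=f_j(x)+\frac{\alpha_j^k}{2}\sum_{i=1}^m(a_i^k-x_i)(b_i^k-x_i),\qquad
\alpha_j^k=\max\{0,-\min_{Y^k}\lambda_{\min}(\nabla^2f_j)\}.
\]
With $\alpha=\max_{j,k}\alpha_j^k$, which does not depend on $t$, we have
\begin{equation}\label{gap}
f-\eta_te\leqq f^k\leqq f\ \text{ on }Y^k,\qquad \eta_t:=\alpha h_t^2/8 .
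\end{equation}
Let $U_E$, $U_w$ and $U_w^\varepsilon$ be the unions over $k$ of the efficient, weakly efficient and $\varepsilon$-weakly efficient sets of $f^k$ on $Y^k$. The solution sets of the piecewise convexification problem are
\begin{gather*}
\cX_{E_{ap}}(t)=\Min U_E,\qquad \cX_{wE_{ap}}(t)=\wMin U_w,\\
\cX^\varepsilon_{wE_{ap}}(t)=\{x\in U^\varepsilon_w:\ \nexists\, y\in U_w^\varepsilon\text{ with }f(y)+\varepsilon e\prec f(x)\}.
\end{gather*}

\subsection{Generic Properties}

The space $C^\infty(X,\R^p)$ carries the topology given by the $C^k$ norms $\|\cdot\|_k$, $k\ge0$. Its elements extend smoothly to $\R^m$, and we use extensions freely. A property is \emph{generic} if it holds on an open dense subset. Let $\cP_D$ be the space of polynomial maps $\R^m\to\R^p$ of degree at most $D$; the union of these spaces is dense. The \emph{face of} $x$ is the face of $X$ containing $x$ in its relative interior. We write $\cE_y$ for the ring of germs of smooth functions at $y$, and $\fm_y$ for its maximal ideal. Three known results are needed.

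\begin{lemma}[Daniilidis and Pang \cite{DP}]\label{DP}
A set-valued map from $\R^n$ to the nonempty compact subsets of $X$ with semialgebraic graph is locally Lipschitz for $d_H$ at every point outside a semialgebraic set of dimension less than $n$.
\end{lemma}

\begin{lemma}[Malgrange preparation theorem {\cite[Ch.~IV]{GG}}]\label{Mal}
Let $\cM$ be a finitely generated module over $\cE_{(y,w)}$. If $\cM/\fm_w\cM$ has finite dimension over $\R$, then $\cM$ is finitely generated over $\cE_w$.
\end{lemma}

\begin{lemma}[Thom transversality {\cite[Ch.~II]{GG}}]\label{Thom}
Let $Z$ be a semialgebraic set of $r$-jets of codimension greater than $k$. For generic $f$, the $r$-jet of $f$ avoids the closure of $Z$ on every closed $k$-dimensional face of $X$.
\end{lemma}

We say that a property \emph{imposes $n$ conditions} if it confines the jet to a semialgebraic set of codimension at least $n$.

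\section{Stability of the Efficient Set of (MOP)}

The following are the main results.

\begin{theorem}\label{lip}
For generic $f\in C^\infty(X,\R^p)$ there are $k$ and $K$ such that
\[
d_H(\W(g),\W(g'))\le K\|g-g'\|_k
\]
for all smooth $g,g'$ sufficiently close to $f$ in the norm $\|\cdot\|_k$.
\end{theorem}

\begin{theorem}\label{main}
Let $m\ge1$ and $p\ge2$, and let $\gamma$ be given by \eqref{gamma}.

(i) For generic $f\in C^\infty(X,\R^p)$ there is $C$ such that, for every $\varepsilon\ge0$ and every $\varepsilon$-representation $S$,
\[
d_H(S,\W(f))\le C\varepsilon^{\gamma}.
\]

(ii) For every $f$ in some nonempty open subset of $C^\infty(X,\R^p)$, the $\varepsilon$-representation $S=\W^\varepsilon(f)$ satisfies $d_H(S,\W(f))\ge c\,\varepsilon^\gamma$ for all small $\varepsilon$.
\end{theorem}

\begin{remark}\label{rem}
Part (i) has three immediate consequences for generic $f$. Since $\cX_E(f)$ is a $0$-representation, it is dense in $\W(f)$ and may replace it in the estimate. Taking $S=\W^\varepsilon(f)$ gives the error bound
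\[
\dist(x,\cX_E(f))\le C\Big(\max_{y\in X}\min_{j}\,(f_j(x)-f_j(y))\Big)^{\gamma},\qquad x\in X.
\]
Finally, $d_H(\cX_E(g),\cX_E(f))\le C\|g-f\|_0^\gamma$ for every continuous $g$, because $\cX_E(g)$ is a $2\|g-f\|_0$-representation. Genericity cannot be dropped from (i): for $f(x)=(x,0)$ on $[0,1]$, the set $\{0\}$ is a $0$-representation and $\W(f)=[0,1]$.
\end{remark}

Part (ii) is proved in Section 5. In part (i) it suffices to treat small $\varepsilon>0$, since $X$ is bounded and a $0$-representation is an $\varepsilon$-representation for every $\varepsilon$.

\subsection{Lipschitz Dependence on the Objectives}

The plan is to replace smooth perturbations by polynomial ones, to which Lemma \ref{DP} applies. We use changes of variables that preserve the box and the signs of the functions $f_j(y)-f_j(x)$. Put $\theta_i(y)=(a_i-y_i)(b_i-y_i)$. For a smooth map $g$ with values in $\R^p$, define the $p\times(m+p)$ matrix
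\[
M_g=\big[\,\theta_1\partial_1g,\ \dots,\ \theta_m\partial_mg,\ g_1e_1,\ \dots,\ g_pe_p\,\big].
\]
Let $T_y(g)\subseteq\cE_y^p$ be the submodule generated by its columns. This is a version for the box of the tangent space of Tougeron's group $\mathcal K[G]$, which was applied to constraint maps in \cite{HHT}. Part (ii) of the next lemma adapts Tougeron's argument that finite determinacy holds in general \cite{Tou}.

\begin{lemma}\label{finite}
There is $r=r(m,p)\ge2$ with the following property. Let $D\ge(p+1)r$. For all $f\in\cP_D$ outside a semialgebraic set of lower dimension, and for all $z\in\R^p$:

(i) $M_{f-z}(y)$ has rank less than $p$ for at most $p$ points $y\in X$;

(ii) $\fm_y^r\cE_y^p\subseteq T_y(f-z)$ for every $y\in X$.
\end{lemma}
\begin{proof}
For $y\in X$ put $J=\{j:f_j(y)=z_j\}$ and $I=\{i:\theta_i(y)=0\}$. Recall that $\cP_D$ interpolates arbitrary $(r-1)$-jets at any $p+1$ points.

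(i) Let $k=m-|I|$. The rank is less than $p$ exactly when $J\neq\emptyset$ and the $|J|\times k$ Jacobian of $f_J$ along the face of $y$ has rank less than $|J|$. Together with $f_J(y)=z_J$, this imposes $|J|+\max\{k-|J|+1,0\}\ge k+1$ conditions on the $1$-jet, while $y$ has $k$ degrees of freedom. So the tuples $(f,z,y^0,\dots,y^p)$ with $p+1$ distinct such points form a semialgebraic set of dimension at most $\dim\cP_D+p-(p+1)$. Project it to $\cP_D$.

(ii) For $j\notin J$ we have $e_j\in T_y(f-z)$, so only $g=f_J-z_J$ matters. Translate $y$ to $0$. Up to units, the generators are $y_i\partial_ig$ for $i\in I$, $\partial_ig$ for $i\notin I$, and $g_je_j$ for $j\in J$. Fix $I$ and $J\ne\emptyset$. For any germ $g$ with $g(0)=0$, let $T\subseteq\cE^J$ be the module so generated, and put
\[
c_k(g)=\dim \cE^J/(T+\fm^k\cE^J).
\]
This number is nondecreasing in $k$, and $c_0=0$. It is the corank of a matrix that depends linearly on the $k$-jet of $g$. Hence $A_k=\{c_k\ge k\}$ is an algebraic set of $k$-jets. If $c_k<k$, then $c_{l+1}=c_l$ for some $l<k$. Nakayama's lemma then gives $\fm^l\cE^J\subseteq T$, and the sequence is constant from $l$ on. In particular, $A_{k'}$ projects into $A_k$ for $k'>k$.

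We claim that every $k$-jet $g^0$ has a polynomial extension $g$ with $\sup_lc_l(g)<\infty$. Take $g=g^0+h$ with $h$ homogeneous of degree $k+1$. For $I'\subseteq I$ and $\emptyset\ne J'\subseteq J$, consider $g_{J'}$ on
\[
\{y\in\mathbb C^m\setminus\{0\}:\ y_i=0\text{ for }i\in I'\}.
\]
The map $(y,h)\mapsto g_{J'}(y)$ is a submersion. By Sard's theorem, $0$ is a regular value of all these restrictions for almost every complex $h$. The exceptional set is constructible and null, so it lies in a proper algebraic subset and misses some real $h$. For this $h$, the generators span $\mathbb C^J$ at each complex $y\neq0$, as one sees by taking $I'=\{i\in I:y_i=0\}$ and $J'=\{j:g_j(y)=0\}$. By the Nullstellensatz, the ideal of their maximal minors contains a power of $\fm$. By Cramer's rule this ideal annihilates $\cE^J/T$, which proves the claim.

Apply the claim to one jet in each irreducible component of $A_k$. For large $k'$, the set $A_{k'}$ meets the irreducible preimage of each component in a proper algebraic subset. Thus $\operatorname{codim}A_{k'}>\operatorname{codim}A_k$, unless $A_k$ is already empty. Choose $r\ge2$ with $\operatorname{codim}A_r>m$ for all $I$ and $J$. The pairs $(f,y)\in\cP_D\times X$ that give a jet in one of the sets $A_r$ then have dimension less than $\dim\cP_D$, and (ii) holds outside their projection.
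\end{proof}

The next proof uses the homotopy method from the theory of versal unfoldings \cite{Mar}. It is applied simultaneously at all points that compete with a given solution.

\begin{lemma}\label{reduce}
Let $f\in\cP_D$ satisfy (i) and (ii) of Lemma \ref{finite}, and let $x_0\in\W(f)$. Let $(F_s)_{s\in\R^n}$ be a smooth family with $F_0=f$. There are smooth maps $\Psi(x,s)\in\cP_D$ and $\chi(x,s)\in\R^m$, defined near $(x_0,0)\in\R^m\times\R^n$, such that $\Psi(x,0)=f$, $\chi(x,0)=x$, and
\[
x\in\W(F_s)\iff\chi(x,s)\in\W(\Psi(x,s)).
\]
\end{lemma}
\begin{proof}
Extend the family to $\R^m$, keeping $F_0=f$. Let $Z=\{y\in X:G_{x_0}(y)=0\}$; it contains $x_0$. At $y\in Z$ the matrix $M_{f-f(x_0)}$ has rank less than $p$. Otherwise some direction along the face of $y$ would decrease every $f_j$ with $f_j(y)=f_j(x_0)$, and $x_0$ would be strictly dominated. Hence $|Z|\le p$.

For $w=(x,s,P)\in\R^m\times\R^n\times\cP_D$ near $w_0=(x_0,0,0)$, put
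\[
H(y,w)=F_s(y)-F_s(x)+P(y).
\]
For $y\in Z$, let $\cM_y$ be the quotient of $\cE^p_{(y,w_0)}$ by the columns of $M_H$, where derivatives are taken in $y$. Then $\cM_y/\fm_{w_0}\cM_y=\cE_y^p/T_y(f-f(x_0))$. By Lemma \ref{finite}(ii), this is a quotient of the space of $(r-1)$-jets at $y$. By Lemma \ref{Mal}, $\cM=\bigoplus_{y\in Z}\cM_y$ is finitely generated over $\cE_{w_0}$. By interpolation, $\cP_D$ spans $\cM/\fm_{w_0}\cM$, so it generates $\cM$ by Nakayama's lemma. Consequently, for $y$ near $Z$, $w$ near $w_0$ and $l\in[n]$,
\[
\frac{\partial H_j}{\partial s_l}=\sum_i\xi^l_i\,\theta_i\,\partial_iH_j+\mu^l_jH_j+R^l(w)_j(y),
\]
with smooth functions $\xi_i^l(y,w)$, $\mu_j^l(y,w)$ and smooth maps $R^l(w)\in\cP_D$.

Given $(x,s)$, put $w(\tau)=(x,(1-\tau)s,P(\tau))$ and solve
\[
\dot P=\sum_ls_lR^l(w),\quad P(0)=0,\qquad \dot y_i=\theta_i(y)\sum_ls_l\xi_i^l(y,w).
\]
For $(x,s)$ near $(x_0,0)$, the solutions exist for $0\le\tau\le1$ and all initial points in a fixed neighbourhood $N$ of $Z$. Let $\varphi$ be the map $y(0)\mapsto y(1)$. It depends smoothly on $(x,s)$ and is the identity for $s=0$. Because of the factors $\theta_i$, we have $y\in X$ if and only if $\varphi(y)\in X$. Along a solution,
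\[
\frac{d}{d\tau}H_j=-\Big(\sum_ls_l\mu_j^l\Big)H_j,
\]
so the sign of each $H_j$ is preserved.

Put $\Psi=f+P(1)$ and $\chi=\varphi(x)$. Then $H(\cdot,w(1))=\Psi-f(x)$, and $H(x,w(0))=0$ gives $\Psi(\chi)=f(x)$. Therefore, for $y\in N$,
\[
F_s(y)\prec F_s(x)\iff\Psi(\varphi(y))\prec\Psi(\chi).
\]
Fix an open neighbourhood $N'$ of $Z$ with compact closure in $N$. On $X\setminus N'$, the function $G_{x_0}$ has a positive lower bound. So, for $(x,s)$ near $(x_0,0)$, no point of $X\setminus N'$ strictly dominates $x$ for $F_s$ or $\chi$ for $\Psi$. Also $\varphi(N)\supseteq N'$. The equivalence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
The asserted property is open. By the Tarski--Seidenberg theorem, $\W$ has a semialgebraic graph over $\cP_D$. By Lemmas \ref{DP} and \ref{finite}, it thus suffices to prove the property for each $f\in\cP_D$ that satisfies Lemma \ref{finite} and near which $\W|_{\cP_D}$ is Lipschitz, say with constant $K_0>0$.

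\emph{Step 1: for every smooth family with $F_0=f$, the map $s\mapsto\W(F_s)$ is Lipschitz near $0$.} Fix $x_0\in\W(f)$ and apply Lemma \ref{reduce}. Let $\pi(\cdot,s)$ be the smooth local inverse of $\chi(\cdot,s)$, and put $\Theta(u,s)=\Psi(\pi(u,s),s)$. Then
\[
\pi(u,s)\in\W(F_s)\iff u\in\W(\Theta(u,s)).
\]
Since $\Theta(u,0)=f$, the Lipschitz constant of $\Theta$ in $u$ is at most $1/(2K_0)$ near $(x_0,0)$.

Let $x\in\W(F_s)$ be close to $x_0$, with $s$ and $s'$ small. As in Nadler's fixed point theorem \cite{Nad}, start from $u_0=\chi(x,s)$ and let $u_{i+1}$ be a point of $\W(\Theta(u_i,s'))$ nearest to $u_i$. Then
\[
\|u_1-u_0\|\le C\|s-s'\|,\qquad\|u_{i+1}-u_i\|\le\tfrac12\|u_i-u_{i-1}\|.
\]
The iterates stay near $x_0$ and converge to some $u\in\W(\Theta(u,s'))$. So $\pi(u,s')\in\W(F_{s'})$ lies within $C\|s-s'\|$ of $x$. Finitely many of the neighbourhoods used here cover $\W(f)$, and hence cover $\W(F_s)$ for small $s$. This proves Step 1.

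\emph{Step 2.} Choose smooth functions $\zeta_n$ on $\R$ with disjoint compact supports in $(0,2)$ and $\zeta_n(1/n)=1$. Put $\kappa_n=2^{-n}/\|\zeta_n\|_n$. If the property fails at $f$, then for each $n$ there are $g_n,g_n'$ with
\begin{gather*}
\|g_n-f\|_n,\ \|g'_n-f\|_n\le\kappa_n/n,\\
d_H(\W(g_n),\W(g_n'))>n\sigma_n,\qquad \sigma_n:=\|g_n-g_n'\|_n/\kappa_n\in(0,2/n].
\end{gather*}
The series
\[
F_s=f+\sum_n\zeta_n(s_1)\big(g_n-f+s_2(g_n'-g_n)/\sigma_n\big)
\]
converges with all derivatives on compact subsets of $X\times\R^2$. It defines a smooth family with $F_0=f$, $F_{(1/n,0)}=g_n$ and $F_{(1/n,\sigma_n)}=g_n'$. This contradicts Step 1.
\end{proof}

\subsection{The Exponent $1/3$}

By Theorem \ref{lip}, a generic $f$ satisfies
\begin{equation}\label{reg}
d_H(\W(f+qe),\W(f))\le C\max_X|q|
\end{equation}
for all sufficiently small polynomials $q$ of degree at most $2$.

\begin{lemma}\label{third}
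If \eqref{reg} holds, then $d_H(S,\W(f))\le C\varepsilon^{1/3}$ for every $\varepsilon$-representation $S$.
\end{lemma}
\begin{proof}
Put $\tau=\varepsilon^{1/3}$ and, for the point $x$ under consideration, $q=\tau\|\cdot-x\|^2$.

If $x\in S$, Lemma \ref{squeeze}(i) gives $y\in\W(f+qe)$ with $\|y-x\|^2\le\varepsilon/\tau=\tau^2$. By \eqref{reg}, $\dist(x,\W(f))\le C\tau$.

If $x\in\W(f)$, then \eqref{reg} gives $x'\in\W(f-qe)$ with $\|x'-x\|\le C\tau$. Choose $y\in S$ with $f(y)\leqq f(x')+\varepsilon e$. By Lemma \ref{squeeze}(ii), $\|y-x\|^2\le\|x'-x\|^2+\varepsilon/\tau\le C\tau^2$.
\end{proof}

This proves Theorem \ref{main}(i) for $3\le p\le2m-3$.

\subsection{The Exponent $1/2$}

A \emph{multiplier} at $x_0\in X$ is a vector $\lambda\geqq0$ with $\sum_j\lambda_j=1$ such that $\nu=\sum_j\lambda_j\nabla f_j(x_0)$ satisfies $\langle\nu,y-x_0\rangle\ge0$ for all $y\in X$. Put
\[
H_\lambda=\sum_j\lambda_j\nabla^2f_j(x_0),\qquad
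V_\lambda=\{v:\ \nu_iv_i=0\ \forall i,\ \ \lambda_j\langle\nabla f_j(x_0),v\rangle=0\ \forall j\}.
\]
We consider two conditions at $x_0$. The first is the classical strong second-order condition.
\begin{itemize}
\item[(A)] For every multiplier $\lambda$, the form $H_\lambda$ is positive definite on $V_\lambda$.
\item[(B)] There are $c,\rho>0$ such that each $x$ with $\|x-x_0\|\le\rho$ admits a vector $\ell$, $\|\ell\|\le1$, for which every $h\in\R^m$ with $\|h\|\le2\rho$ satisfies
\[
G_x(x+h)\ge c\|h\|^2\quad\text{or}\quad\langle\ell,h\rangle\ge c\|h\|.
\]
\end{itemize}

\begin{lemma}\label{half}
If \eqref{reg} holds and each $x_0\in\W(f)$ satisfies (A) or (B), then $d_H(S,\W(f))\le C\varepsilon^{1/2}$ for every $\varepsilon$-representation $S$.
\end{lemma}
\begin{proof}
Put $\delta=\varepsilon^{1/2}$. By compactness and Lemma \ref{third}, it suffices to consider $x$ near a fixed $x_0\in\W(f)$. We show that $\dist(x,\W(f))\le C\delta$ if $x\in S$, and that $\dist(x,S)\le C\delta$ if $x\in\W(f)$.

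\emph{Case (A).} We claim that there are $c,\rho>0$ with the following property. If $\|g-f\|_2\le\rho$, $z\in\R^p$, and $\bar x$ minimizes $G=\max_j(g_j-z_j)$ on $X$ with $\|\bar x-x_0\|\le2\rho$, then
\begin{equation}\label{growth}
G(y)\ge G(\bar x)+c\|y-\bar x\|^2\qquad(y\in X,\ \|y-\bar x\|\le\rho).
\end{equation}
Otherwise there are $g^n\to f$, minimizers $x^n\to x_0$, and points $x^n+t_nv^n\in X$, with $\|v^n\|=1$ and $t_n\downarrow0$, at which every objective active at $x^n$ has increased by at most $o(t_n^2)$. Take multipliers $\lambda^n$ for $g^n$ at $x^n$ supported on the active indices. Passing to a subsequence, $v^n\to v$ and $\lambda^n\to\lambda$, a multiplier at $x_0$. The numbers $\lambda_j\langle\nabla f_j(x_0),v\rangle$ are nonpositive, the numbers $\nu_iv_i$ are nonnegative, and the two families have the same sum. Hence $v\in V_\lambda$. Since $\langle\nu^n,v^n\rangle\ge0$, Taylor's formula for $\sum_j\lambda_j^ng_j^n$ gives $H_\lambda(v,v)\le0$, contrary to (A).

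Put $q=2\varepsilon\rho^{-2}\|\cdot-x\|^2$. If $x\in S$, the point $y$ of Lemma \ref{squeeze}(i) satisfies $\|y-x\|\le\rho$. So \eqref{growth}, applied to $G_x+q$ and its minimizer $y$, gives $c\|x-y\|^2\le\varepsilon$. Also $\dist(y,\W(f))\le C\varepsilon$ by \eqref{reg}.

If $x\in\W(f)$, choose $x'\in\W(f-qe)$ within $C\varepsilon$ of $x$, and $y\in S$ with $f(y)\leqq f(x')+\varepsilon e$. Lemma \ref{squeeze}(ii) gives $\|y-x\|\le\rho$ for small $\varepsilon$. So \eqref{growth} gives $c\|y-x\|^2\le G_x(y)\le C\varepsilon$.

\emph{Case (B).} Put $q(x+h)=\delta(\langle\ell,h\rangle+2\|h\|^2/\rho)$. Then $q(x+h)\ge\delta\rho$ whenever $\|h\|\ge\rho$.

If $x\in S$, the point $y=x+h$ of Lemma \ref{squeeze}(i) has $q(y)\le\delta^2$. Hence $\|h\|<\rho$ and $\langle\ell,h\rangle\le\delta$. Moreover $G_x(y)\le-q(y)\le\delta\|h\|$. Either alternative in (B) gives $\|h\|\le\delta/c$, and $\dist(y,\W(f))\le C\delta$ by \eqref{reg}.

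If $x\in\W(f)$, choose $x'\in\W(f-qe)$ within $C\delta$ of $x$, and $y=x'+h\in S$ with $f(y)\leqq f(x')+\varepsilon e$. Lemma \ref{squeeze}(ii) gives $q(y)\le C\delta^2$. Hence $\|h\|\le2\rho$ and $\langle\ell,h\rangle\le C\delta$. As $Df$ is Lipschitz,
\[
G_x(x+h)\le G_{x'}(x'+h)+C\delta\|h\|\le\delta^2+C\delta\|h\|.
\]
Again (B) gives $\|h\|\le C\delta$.
\end{proof}

\begin{lemma}\label{two}
If $p=2$, then for generic $f$ every $x_0\in\W(f)$ satisfies (A).
\end{lemma}
\begin{proof}
Let $\lambda$ be a multiplier with $V_\lambda\ne\{0\}$. Put $\Phi=\{i:\theta_i(x_0)\ne0\}$, $k=|\Phi|$ and $\Phi'=\{i:\nu_i=0\}\supseteq\Phi$. By Lemma \ref{Thom}, we may exclude anything that imposes more than $k$ conditions.

Suppose first that one objective, say $f_1$, has $\nabla_{\Phi'}f_1(x_0)=0$. This imposes $|\Phi'|$ conditions. So $\Phi'=\Phi$, the Hessian of $f_1$ on $\R^\Phi$ is nonsingular, and $\nabla_\Phi f_2(x_0)\ne0$. Thus $\lambda=(1,0)$ and $V_\lambda=\R^\Phi$. If this Hessian had a negative direction, we could choose one in which $f_2$ decreases to first order. This is impossible at a weakly efficient point, so the Hessian is positive definite.

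Otherwise $\lambda\succ0$, the two $\Phi'$-gradients are nonzero and parallel, and $|\Phi'|\ge2$. This imposes $|\Phi'|-1$ conditions, so $k\ge1$ and $|\Phi'|\le k+1$. Also $\nabla_\Phi f_1(x_0)\ne0$, since otherwise both $\Phi$-gradients vanish, which imposes $2k$ conditions. Hence $f_1$ can be decreased within $X$ from any point near $x_0$. Weak efficiency therefore makes $x_0$ a local minimizer of $f_2$ on
\[
\{y\in X:\ f_1(y)=f_1(x_0),\ y_i=(x_0)_i\text{ for }i\notin\Phi'\}.
\]
Near $x_0$ this is a manifold with tangent space $V_\lambda$, with boundary if $|\Phi'|=k+1$. On it $f_2$ has a critical point at $x_0$ with Hessian $H_\lambda/\lambda_2$. So $H_\lambda$ is nonnegative on a half-space of $V_\lambda$, and hence on $V_\lambda$.

If $|\Phi'|=k+1$, degeneracy of $H_\lambda$ would bring the total to $k+1$ conditions. If $|\Phi'|=k$, a kernel of dimension at least two imposes three further conditions. A one-dimensional kernel imposes two, because at a minimum the cubic term along it must vanish. In each case the total exceeds $k$.
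\end{proof}

\begin{lemma}\label{many}
If $p\ge\max\{3,2m-2\}$, then for generic $f$ every $x_0\in\W(f)$ satisfies (A) or (B).
\end{lemma}
\begin{proof}
Let $L=Df(x_0)$, with rows $L_j$. If $L$ is injective, then $-\sum_jL_jh>0$ on the compact set of unit vectors $h$ with $Lh\leqq0$. So (B) holds with $\ell$ a fixed positive multiple of $-\sum_jL_j$.

Suppose that $L$ is not injective. As $p>m$, this imposes $p-m+1\ge m-1$ conditions, and we may assume $m\ge2$. A kernel of dimension at least two imposes $2(p-m+2)>m$ conditions, so $\ker L=\R v$ for a unit vector $v$. By Lemma \ref{Thom}, either $x_0$ is interior and at most one further condition holds, or its face is a facet and none holds. In the second case $v$ is transversal to the facet, and we let it point inwards. To count further conditions, note that for fixed $v$ the rows $L_j\in v^\perp$ and the higher derivatives are independent coordinates of the jet.

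Put $\beta=D^2f(x_0)(v,v)$. No $w$ satisfies $Lw+\beta\prec0$, since the feasible curve $x_0+\tau v+\tau^2w/2$ would then decrease all objectives. By linear programming duality,
\begin{equation}\label{LP}
0\le\min_w\max_j\,(Lw+\beta)_j=\max_{\lambda\in\Lambda}\langle\lambda,\beta\rangle,
\end{equation}
where $\Lambda=\{\lambda\geqq0:\sum_j\lambda_j=1,\ \lambda^TL=0\}$. Let $\lambda$ be an optimal vertex, with support $J$. The rows $L_j$, $j\in J$, are minimally dependent. So $|J|\le m$, and their dependence imposes $m-|J|$ further conditions. Also, $Lh\leqq0$ implies $L_Jh=0$.

\emph{Step 1: $\langle\lambda,\beta\rangle>0$.} Equality would be one further condition, so $x_0$ would be interior and $|J|=m$. An optimal $w$ in \eqref{LP} then solves $L_Jw+\beta_J=0$, which determines it modulo $v$. For $j\notin J$ we have $L_jw+\beta_j<0$, as equality would be another condition. Fix $j_0\in J$. The equations $f_j=f_j(x_0)$, $j\in J\setminus\{j_0\}$, have independent gradients and define a curve $x_0+\tau v+\tau^2w/2+O(\tau^3)$. Along it, each $f_j$ with $j\notin J$ decreases quadratically, and $f_{j_0}$ changes by $c_0\tau^3+O(\tau^4)$. Here $c_0\ne0$, as $c_0=0$ would be another condition, on the third derivatives. Choose a small $\tau$ with $c_0\tau^3<0$, and then slightly decrease the objectives in $J\setminus\{j_0\}$. The resulting point strictly dominates $x_0$, a contradiction.

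\emph{Step 2: if $Lh\leqq0$ for some $h\notin\R v$, then (A) holds.} Since $L_Jh=0$, we have $|J|<m$. So $|J|=m-1$, the point $x_0$ is interior, and no other condition holds. In particular $\ker L_J=\operatorname{span}(v,h)$, the form $H_\lambda$ is nondegenerate on this plane, and $L_jh<0$ for $j\notin J$. Every multiplier annihilates $Lh$, so it is supported on $J$ and equals $\lambda$. Also $V_\lambda=\ker L_J$.

If $H_\lambda(d,d)<0$ for some $d\in V_\lambda$, we can choose $d$ with $L_jd<0$ for all $j\notin J$. The image of $L_J$ is $\lambda_J^\perp$, so there is $w$ with $L_Jw+D^2f_J(x_0)(d,d)\prec0$. The curve $x_0+\tau d+\tau^2w/2$ then decreases all objectives, which is impossible. Hence (A) holds.

\emph{Step 3: if $Lh\leqq0$ only for $h\in\R v$, then (B) holds with $\ell\in\{v,-v\}$.} Otherwise there are $x_n\to x_0$ and nonzero $h_n^\pm\to0$ with
\[
G_{x_n}(x_n+h_n^\pm)<\|h_n^\pm\|^2/n,\qquad\pm\langle v,h_n^\pm\rangle>-\|h_n^\pm\|/n .
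\]
Every limit $d$ of the unit vectors $v_n^\pm=h_n^\pm/\|h_n^\pm\|$ satisfies $Ld\leqq0$, so $v_n^\pm\to\pm v$. Put $w_n=v_n^++v_n^-$ and $r_n=\|h_n^+\|+\|h_n^-\|$. Dividing the two Taylor expansions by $\|h_n^\pm\|$ and adding them gives
\[
Df(x_n)w_n+r_n\beta/2\leqq o(r_n)e .
\]
Divide by $\|w_n\|+r_n$ and pass to a subsequence. We obtain $Lw+\tau\beta/2\leqq0$ with $\tau\ge0$ and $\|w\|+\tau=1$. Moreover $w\perp v$, because $w_n\perp v_n^+-v_n^-$. Multiplying by $\lambda$ and using Step 1 gives $\tau=0$. Then $w\in\R v$, so $w=0$, a contradiction.
\end{proof}

Lemmas \ref{half}, \ref{two} and \ref{many} complete the proof of Theorem \ref{main}(i).

\section{Convergence of the Piecewise Convexification Method}

We now apply Theorem \ref{main} to the sets of Section 2.2 and to the algorithm of \cite{ZTY}.

\begin{lemma}\label{filter}
If $U$ is a compact $\eta$-cover, then $\Min U$ and $\wMin U$ are $\eta$-representations.
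\end{lemma}
\begin{proof}
Both sets are $\eta$-covers, since each $x\in U$ satisfies $f(y)\leqq f(x)$ for some $y\in\Min U$. If $x\in U$ and $f(y)+\eta e\prec f(x)$ for some $y\in X$, then a point of $U$ that covers $y$ strictly dominates $x$.
\end{proof}

\begin{theorem}\label{pcp}
For generic $f\in C^\infty(X,\R^p)$, the following hold.

(i) For every $t$, each of the sets $S=\cX_{E_{ap}}(t)$, $\cX_{wE_{ap}}(t)$ and $\cX^{2\eta_t}_{wE_{ap}}(t)$ is nonempty and satisfies
\[
d_H(S,\cX_E(f))\le Ch_t^{2\gamma}.
\]

(ii) The output of Algorithm 1 of \cite{ZTY} with tolerance $\varepsilon$ is within Hausdorff distance $C\varepsilon^\gamma$ of $\cX_E(f)$.

Moreover, on a nonempty open set of problems, $d_H(\cX^{2\eta_t}_{wE_{ap}}(t),\cX_E(f))\ge ch_t^{2\gamma}$ for large $t$.
\end{theorem}
\begin{proof}
(i) For $x\in Y^k$ there is an efficient solution $y$ of $f^k$ with $f^k(y)\leqq f^k(x)$. By \eqref{gap}, $f(y)\leqq f(x)+\eta_te$. So $U_w$ is a compact $\eta_t$-cover, and $\cX_{wE_{ap}}(t)$ is an $\eta_t$-representation. As in \cite{ZTY},
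\begin{equation}\label{sandwich}
\W^{\eta_t}(f)\subseteq\cX^{2\eta_t}_{wE_{ap}}(t)\subseteq\W^{3\eta_t}(f).
\end{equation}
The first inclusion follows from \eqref{gap}, and the second from the covering property of $U_w\subseteq U_w^{2\eta_t}$. Hence the middle set is a $3\eta_t$-representation.

If some $f_j^k$ is not strictly convex, it is affine on a segment, and $f_j$ has degree at most two there. Then $D^lf_j(x)(v,\dots,v)=0$ for $3\le l\le2m+2$, for some $x\in X$ and some unit vector $v$. This imposes $2m-(m-1)>m$ conditions. So, generically, all the $f_j^k$ are strictly convex for all $t$. Then $U_E=U_w$, and $\cX_{E_{ap}}(t)$ is an $\eta_t$-representation by Lemma \ref{filter}. Now apply Theorem \ref{main}(i) and Remark \ref{rem}.

(ii) The algorithm returns $\Min U$, where $U$ contains one point from each box of a finite subdivision. Let $L$ be its Lipschitz constant for an objective on a box of diameter $h$, and let $\tilde\alpha>0$ be its convexification parameter. Its acceptance test is equivalent to requiring $\tilde\alpha h^2+8Lh\le2\varepsilon$ for every objective. Thus $Lh\le\varepsilon/4$, the set $U$ is an $\varepsilon/4$-cover, and we conclude as before.

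The last assertion follows from \eqref{sandwich} and Examples \ref{ex3} and \ref{ex2} below, in which $\alpha>0$.
\end{proof}

\section{Examples}

The first two examples prove Theorem \ref{main}(ii). All boxes of the same dimension are affinely equivalent, so we may choose $X$.

\begin{example}[The exponent $1/3$ is attained]\label{ex3}
Let $3\le p\le2m-3$. Put $d=\min\{m,p\}-1$ and $n=p-d$, so that $2\le n+1\le d$. Write $x=(u,y,w)\in X=[-1,1]^d\times[0,1]\times[0,1]^{m-d-1}$. With $\sigma=-3\sum_ju_j+\sum_iw_i$, define
\begin{align*}
f_j&=u_j&&(1\le j\le d),\\
f_{d+1}&=\sigma+u_1y+u_{n+1}y^2+y^3,\\
f_{d+l}&=\sigma+u_ly-y^2&&(2\le l\le n).
\end{align*}
Let $g$ be $C^3$-close to $f$, and extend $g-f$ to $\R^m$ with small $C^3$ norm. Use $v=(g_1,\dots,g_d)$ in place of $u$ as coordinates. Then $g_{d+l}=k_l(v,y,w)$, where $k_l$ is $C^3$-close to $f_{d+l}$ on $[-2,2]^d\times[0,1]^{m-d}$. On this set $k_1$ decreases in each $v_j$ and increases in each $w_i$. Also $5\le\partial_y^3k_1\le7$, and $\partial_y^2k_l\le-1$ for $l\ge2$.

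For small $s>0$, consider the $n+1$ equations
\[
\partial_yk_l(v,s,0)=0\quad(l\in[n]),\qquad\partial_y^2k_1(v,s,0)=0 .
\]
For $g=f$ they are affine in $v_1,\dots,v_{n+1}$ with an invertible matrix. Hence they have a solution $v^s$ near $0$. Let $x^s\in X$ have the coordinates $(v^s,s,0)$. Any point of $X$ with $v\leqq v^s$ satisfies
\[
k_1(v,y,w)\ge k_1(v^s,y,0)\ge k_1(v^s,s,0)-\tfrac76s^3 .
\]
Thus $x^s\in\W^{2s^3}(g)$.

Now take a feasible $(v,y,w)$ within distance $cs$ of $(v^s,s,0)$, where $c$ is small. Put $\phi_l(\tau)=k_l(v,y+\tau,w)-k_l(v,y,w)$. For $l\ge2$ we have $\phi_l(\tau)\le Ccs|\tau|-\tau^2/2$, which is negative at both feasible steps $\tau=-s/2$ and $\tau=s/4$. For $l=1$, the linear terms cancel in
\[
2\phi_1(-s/2)+4\phi_1(s/4)\le\big(Cc-\tfrac5{24}+\tfrac7{96}\big)s^3<0 .
\]
So one of the two steps decreases all the $k_l$. A further small decrease of $v$ gives a strictly dominating point. Hence $\dist(x^s,\W(g))\ge c's$ for some $c'>0$, and it remains to put $\varepsilon=2s^3$.
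\end{example}

\begin{example}[The exponent $1/2$ cannot be improved]\label{ex2}
Let $X=[-1,1]^m$, $f_1=\|x\|^2$, and $f_j=x_1-x_1^2/4$ for $j\ge2$. Let $g$ be $C^2$-close to $f$, and let $\xi$ minimize $g_1$. Since $\partial_1g_j>0$ for $j\ge2$, no interior point with $\partial_1g_1>0$ is weakly efficient. For small $s>0$, the point $\xi+se_1$ belongs to $\W^{2s^2}(g)$, and $\partial_1g_1\ge s$ there. Its distance from $\W(g)$ is therefore at least $cs$.
\end{example}

It is assumed in \cite{ZTY} that $\cX_{E_{ap}}(t)\neq\emptyset$, and the authors note that they have neither a proof nor a counterexample. Theorem \ref{pcp} proves the assumption generically. In general it is false.

\begin{example}[An empty solution set]
Fix $n\ge0$ and let $X=[0,1]^2\times[0,2^n]$. Put
\[
g=\Big(2x_2^2-x_2,\ \frac{x_2^2}{2-x_1},\ 2x_1^2-x_1\Big),\qquad f=g+\big(x_1(1-x_1)+x_2(1-x_2)\big)e .
\]
Each $g_j$ is convex with a singular Hessian in $(x_1,x_2)$, so all $\alpha_j^k$ equal $2$. For $t\le n$ only the third edge is divided, and $f^k=g+(a^k_3-x_3)(b_3^k-x_3)e$. Thus $U_E$ is the product of the efficient set $E$ of $g$ on $[0,1]^2$ with the set of midpoints of the intervals $[a_3^k,b_3^k]$.

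For $0<s<1/4$ we have $(0,s)\in E$. Indeed, $g_1(x)\le g_1(0,s)$ forces $x_2\ge s$, and then $g_2(x)\le s^2/2$ forces $(x_1,x_2)=(0,s)$. The points $(0,0)$, $(1,0)$ and $(0,1)$ are dominated for $g$ by $(1/4,0)$, so they are not in $E$. At every other point of the square, $f\succ0$. Since $f(0,s)\to0$ as $s\downarrow0$, each point of $U_E$ is strictly dominated for $f$ by another one. Hence $\cX_{E_{ap}}(t)=\emptyset$ for all $t\le n$.
\end{example}

\section{Conclusions}

For generic smooth MOPs on a box, the efficient set depends in a Lipschitz manner on smooth changes of the objectives. An error $\varepsilon$ in the objective values moves it by at most $C\varepsilon^{\gamma(m,p)}$, and this exponent is optimal for all $m$ and $p$. In particular, piecewise convexification with boxes of diameter $h$ recovers the whole efficient set to accuracy $O(h^{2/3})$, and to accuracy $O(h)$ if $p=2$ or $p\ge2m-2$.

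Two questions remain. The constant $C$ depends on the problem and is not explicit, so the estimates do not yet provide a stopping rule. Also, the lower bound concerns the approximate set $\cX^{2\eta_t}_{wE_{ap}}(t)$; we do not know whether the smaller sets $\cX_{E_{ap}}(t)$ and $\cX_{wE_{ap}}(t)$ converge faster when $3\le p\le2m-3$.

\end{document}
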